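# Separating Semantic from Syntactic Bias for Symmetric Learners and First-Order Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge makes a concept PAC learnable when the concepts consistent with it have finite VC dimension. This paper asks whether such a *semantic* bias can always be implemented as a *syntactic* one, by confining the learner to a hypothesis space of finite VC dimension. The answer is no in two settings.

First, call a learner *symmetric* if it commutes with every renaming of individuals that preserves the knowledge. We construct a countable class of VC dimension at most 4 on which every symmetric learner, even a randomized one, either uses a hypothesis space of infinite VC dimension or does no better than guessing in the worst case. For deterministic symmetric learners, the dimension needed is unbounded already on finite domains. It follows that the formula which uniformly defines the types of an NIP formula over finite sets cannot always be chosen NIP. This answers a question of Eshel and Kaplan.

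Second, we give a theory of VC dimension one, and a countably infinite background, on which no first-order hypothesis language of finite VC dimension does better than guessing in the worst case.

**Keywords:** Prior Knowledge, Bias, PAC Learning, Symmetry, Definability, NIP.

## 1 Introduction

A learner can be biased by restricting the hypotheses it may write down, or by telling it facts about the target. Mahadevan and Tadepalli call these *syntactic* and *semantic* bias, and measure both in the same way [Mahadevan and Tadepalli, 1994]. They form the space of functions consistent with the knowledge and bound its size. For each learnable determination, such as "nationality determines language," they then give an algorithm that works within a small space of tables. They intend the analysis to be independent of representation, and they ask for general kinds of semantic bias that go beyond syntactic bias.

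This raises a basic question. Does every useful piece of knowledge yield a small hypothesis space in this way? The program of deriving a learner's bias from declarative knowledge [Russell and Grosof, 1989] would be complete if it did.

There is an easy positive answer: list the concepts consistent with the knowledge, and return the first that fits the examples. But the knowledge supplies neither the order of this list nor a language for writing its members. The question has content once we require the learner to use only what it was given. We study two forms of this requirement.

In the first, the learner must be *symmetric*. If a renaming of individuals leaves the knowledge unchanged, then renaming the examples must rename the hypothesis in the same way. We put no limit on computation or on how hypotheses are expressed. In the second, hypotheses must be instances of a first-order formula over the background predicates, with arbitrary individuals as parameters. We prove the following.

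1. There is a countable class of VC dimension at most 4 on which a symmetric learner, randomized or not, needs a hypothesis space of infinite VC dimension to beat guessing in the worst case (Theorem 3).
2. On finite domains, classes of VC dimension at most 4 can force deterministic symmetric learners to use arbitrarily large VC dimension (Theorem 4).
3. There is a theory of VC dimension one, with a countably infinite background, on which no first-order language of finite VC dimension beats guessing in the worst case (Theorem 6).

The first result does not say that symmetric learning is impossible. Building on the compression schemes of [Moran and Yehudayoff, 2016], Eshel and Kaplan showed that any definable class of finite VC dimension can be fitted, on every finite sample, by a single formula whose parameters are examples [Eshel and Kaplan, 2021]. This gives a symmetric PAC learner. They asked whether the fitting formula can itself be chosen to have finite VC dimension, or in model-theoretic terms to be NIP. They proved that it can for stable formulas and for theories with definable Skolem functions. To our knowledge the general question has remained open. Our construction answers it negatively (Theorem 5).

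Section 2 explains the main idea informally. Section 3 gives the model and the known results we use. Section 4 presents the new results, Section 5 discusses related work and limitations, and Section 6 concludes. Two technical proofs are in the appendix.

## 2 Informal Overview of the Approach

Imagine a population of individuals who belong to clubs. Each club runs on a weekly cycle. Each member attends for one unbroken stretch of the cycle, which may be empty or may be the whole week. The learner knows all the schedules. It also knows that the target is the set of people present at some club at some moment.

Suppose all the examples are members of one club who are either always present or never present. Such examples may reveal the club, but they say nothing about the moment. A learner that can make arbitrary choices picks any moment and is done. A symmetric learner cannot do this if all moments look alike. Its verdict on an unseen member can then depend only on how long that member attends.

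The verdict should be "no" for length zero and "yes" for the whole week. It must therefore change between two neighboring lengths $\ell$ and $\ell+1$. Now take $n$ individuals who all belong to the same $n$ clubs, with staggered starting times. Let each attend for length $\ell$ or $\ell+1$, according to an arbitrary binary matrix. At any club and moment, those present form a cyclic interval of the $n$ individuals, so the true concepts are simple. The learner's verdicts, however, reproduce the arbitrary matrix.

The work lies in building one population that contains all these arrays and meets two competing demands. Memberships of equal length must be indistinguishable, so each must occur in every possible role in every kind of array. Yet the overlapping arrays must not create new complex patterns among the true concepts. We meet both demands by representing memberships as products of linear forms. Multiplication supplies the symmetries, and the scarcity of additive relations among these products bounds the VC dimension.

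## 3 The Learning Model

### 3.1 Preliminaries

The *domain* $V$ is a finite or countable set of individuals. A *concept* is a subset of $V$, identified with its indicator function. A class of concepts *shatters* a set $B$ if every subset of $B$ is the intersection of $B$ with a concept in the class. Its *VC dimension* is the supremum of the sizes of finite shattered sets.

A *sample* for a class $\mathcal C$ is a sequence $S=((x_1,h(x_1)),\dots,(x_s,h(x_s)))$ with $h\in\mathcal C$. A *learner* $L$ maps each sample to a possibly random concept $L(S)$, which need not belong to $\mathcal C$. The *error* of a concept under a distribution $\mu$ is the $\mu$-measure of the set where it differs from the target.

**Definition 1** *Let $T$ be a first-order theory about some background predicates and a unary target predicate $Q$. For a structure $M$ interpreting the background predicates, the* **space defined by** *$T$ is*
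$$F_T(M)=\{Q\subseteq M:(M,Q)\models T\}.$$

### 3.2 Hypothesis Spaces and Symmetry

**Definition 2** *A class $\mathcal H$ is a* **hypothesis space** *for $L$ at size $s$ if $L(S)$ always belongs to $\mathcal H$ when $S$ is a sample of size $s$.*

The space may depend on $s$. This only strengthens our lower bounds.

**Definition 3** *A* **symmetry** *of $\mathcal C$ is a permutation $\pi$ of $V$ that maps $\mathcal C$ onto itself. It acts on a sample by moving the individuals and keeping the labels. A learner is* **symmetric** *if*
$$\Pr[\pi x\in L(\pi S)]=\Pr[x\in L(S)]$$
*for every symmetry $\pi$, sample $S$ and individual $x$.*

For a deterministic learner this says that $L(\pi S)=\pi L(S)$. On a finite class, majority vote over the consistent concepts is symmetric. So is the choice of a uniformly random consistent concept.

**Definition 4** *The* **first-order language** *given by a background formula $\psi(x;y_1,\dots,y_k)$ on $M$ is the class of sets $\{x:M\models\psi(x;\bar b)\}$, for $\bar b\in M^k$.*

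### 3.3 Known Theorems

The first result combines the Sauer–Shelah lemma with Massart's lemma. See [Shalev-Shwartz and Ben-David, 2014].

**Theorem 1** *Let $\mathcal H$ have VC dimension at most $d$, let $x_1,\dots,x_t\in V$, and let $\sigma_1,\dots,\sigma_t$ be independent uniform signs. Then*
$$\mathbb E\,\max_{h\in\mathcal H}\sum_{i=1}^t\sigma_i h(x_i)\le\sqrt{2dt\ln(t+1)}.$$

A formula $\varphi(x;y)$ is *NIP* in a theory if, in every model, the sets $\varphi(\cdot\,;b)$ form a class of finite VC dimension.

**Theorem 2 (Eshel and Kaplan)** *Let $\varphi(x;y)$ be NIP in a theory. There is a formula $\psi(x;z_1,\dots,z_k)$ with the following property. In every model, for every $b$ and every finite set $B$ of at least two values of $x$, some $\bar a\in B^k$ makes $\psi(\cdot\,;\bar a)$ agree with $\varphi(\cdot\,;b)$ on $B$.*

We call such a $\psi$ a *defining formula* for $\varphi$. Question 22 of [Eshel and Kaplan, 2021], in the numbering of the arXiv version, asks whether it can always be chosen NIP.

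Each of our two demands on a learner can be met separately. Let $\mathcal C$ have VC dimension $d$. Any learner that returns a consistent member of $\mathcal C$ is a PAC learner [Blumer *et al.*, 1989], and it has a hypothesis space of dimension $d$.

For symmetry, form the *membership structure* of $\mathcal C$. It has two sorts, $V$ and $\mathcal C$, and the relation $x\in h$. Every symmetry of $\mathcal C$ induces an automorphism of this structure. Apply Theorem 2 to the theory stating that membership has VC dimension at most $d$. Given a sample, choose the first $k$-tuple of sample positions whose individuals make $\psi$ fit it. If the sample contains only one individual, return the appropriate constant instead. This learner is deterministic and symmetric. By a union bound, its error on $s\ge k$ random examples exceeds $\epsilon$ with probability at most $(s^k+2)(1-\epsilon)^{s-k}$.

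## 4 Separation Results

### 4.1 Results on Symmetric Learners

The main theorem says that the two demands cannot always be met together.

**Theorem 3** *There are a countable class $\mathcal C$ of VC dimension at most 4 on a countable domain, a target $h^*\in\mathcal C$, and finitely supported distributions $\mu_1,\mu_2,\dots$ with the following property. Let $L$ be a symmetric learner, possibly randomized, with a hypothesis space of finite VC dimension at size $s$. For every $m>s$ and every sample $S$ of $s$ examples of $h^*$ from the support of $\mu_m$, the expected error of $L(S)$ under $\mu_m$ is at least*
$$\frac12-\frac{s}{2m}.$$

On a finite domain, a uniformly random consistent concept meets both demands. For deterministic learners the obstruction remains.

**Theorem 4** *For all positive integers $t$ and $m$, there are a class of VC dimension at most 4 on a finite domain, a target $h^*$ in the class, and a distribution $\mu_m$ with the following property. Let $L$ be a deterministic symmetric learner with a hypothesis space of VC dimension less than $t$ at some size $s<m$. On every sample of $s$ examples of $h^*$ from the support of $\mu_m$, its error is at least $\frac12-\frac{s}{2m}$.*

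The knowledge in these theorems can be expressed by one fixed universal theory about individuals. Take a 5-ary background predicate $P_\sigma$ for each $\sigma\in\{0,1\}^5$. Let $T$ say that every 5-tuple satisfies some $P_\sigma$, and that $Q$ never has pattern $\sigma$ on a tuple satisfying $P_\sigma$. Then $F_T(M)$ has VC dimension at most 4 for every $M$.

Given $\mathcal C$, let $P_\sigma$ hold where no member of $\mathcal C$ has pattern $\sigma$. For this background $M$, we have $\mathcal C\subseteq F_T(M)$, and every symmetry of $\mathcal C$ is an automorphism of $M$. The symmetry assumption therefore holds for every learner that is given $T$ and $M$ and is invariant under isomorphism.

We prove both theorems with one construction, which has a *countable case* and a *finite case*.

### 4.2 Dials and Tables

The weekly cycle is a set $C$, called the *dial*, with a group $\Gamma$ acting on it.

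- In the countable case, $C=\mathbb Q/\mathbb Z$, and $\Gamma$ consists of all bijections that preserve the cyclic order.
- In the finite case, put $n=2^t$. Then $C=\frac1n\mathbb Z/\mathbb Z$, and $\Gamma$ consists of the rotations.

An *arc* is the subset of $C$ represented by an interval $[a,b)$, where $a$ and $b$ represent points of $C$ and $0\le b-a\le1$. Both $\emptyset$ and $C$ are arcs, and $\Gamma$ fixes each of them.

In the finite case, two arcs are in the same orbit exactly when they have the same length. In the countable case there are only three orbits: $\{\emptyset\}$, $\{C\}$, and all the other arcs. Indeed, a rational piecewise linear map carries any of the other arcs to any other.

A *mark* is a pair consisting of an arc and a *tag*. Tags are positive integers, restricted to $\{1,\dots,n^2\}$ in the finite case.

**Definition 5** *A* **table** *is a square array of marks with pairwise distinct tags that satisfies the following condition. For every $\theta\in C$, along each row and each column, the truth value of "the arc contains $\theta$" changes at most twice. Tables are $n\times n$ in the finite case, and may have any finite size in the countable case.*

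The lengths of the arcs in a table can be very irregular.

**Lemma 1** *Let $n\times n$ be an allowed size, let $0\le\ell<n$, and let $(\beta_{ik})_{0\le i,k<n}$ be any binary matrix. There is a table whose arcs are*
$$J_{ik}=\Big[\frac{i+k}{n},\ \frac{i+k+\ell+\beta_{ik}}{n}\Big).$$

**Proof:** Choose distinct tags. Fix $\theta$ and a row $i$, and put $r_k=(\lfloor n\theta\rfloor-i-k)\bmod n$. Then $\theta\in J_{ik}$ exactly when $r_k<\ell+\beta_{ik}$. As $k$ varies, $r_k$ runs cyclically through all residues once. The set of columns whose arc contains $\theta$ is therefore either $\{k:r_k<\ell\}$ or $\{k:r_k\le\ell\}$. Both are cyclic intervals. The same argument applies with rows and columns exchanged •

### 4.3 The Concept Class and Its Dimension

For each table $A$, introduce a variable $X_{A,i}$ for each row and a variable $Y_{A,k}$ for each column. To the *cell* $c=(A,i,k)$ assign the form
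$$g_c=1+X_{A,i}-Y_{A,k}.$$
A *rectangle* consists of the four cells in two rows and two columns of one table. If $c_1,c_2,c_3,c_4$ go around a rectangle in order, then $g_{c_1}+g_{c_3}=g_{c_2}+g_{c_4}$.

We work with products $g^e=\prod_c g_c^{e_c}$ in a ring $R$. The exponent $e$ is a finitely supported vector over a ring $K$, indexed by cells. We identify each cell with its unit vector.

- In the countable case, $K=\mathbb Z$. The ring $R$ is generated over $\mathbb Q$ by the variables and the inverses of the $g_c$.
- In the finite case, $K=\mathbb F_p$ for an odd prime $p$. The ring $R$ is the polynomial ring over $\mathbb F_p$ modulo all monomials of degree at least $r$, where $2\le r<p$. Powers are defined by the binomial series.

In both cases $g^eg^{e'}=g^{e+e'}$, and every $g^e$ has constant term 1. The next lemma says that rectangles account for all nontrivial equalities between sums of two such products.

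**Lemma 2** *The following hold in the countable case, and in the finite case for suitable $r$ and $p$.*

*(a) The map $e\mapsto g^e$ is injective.*

*(b) Suppose $g^{e_1}+g^{e_3}=g^{e_2}+g^{e_4}$ and $e_1\notin\{e_2,e_4\}$. Then there are a vector $e$ and cells $c_1,c_2,c_3,c_4$, in order around a rectangle, such that $e_a=e+c_a$ for $a=1,\dots,4$.*

**Proof:** See Appendix 7.1.

Fix such $r$ and $p$ in the finite case. Let $\partial$ be the $K$-linear map that sends each cell to its mark, regarded as a basis vector of the free $K$-module on the marks.

Call $z=g^e$ *neutral* if $\partial e=0$, and *marked* if $\partial e$ is a single basis vector. For marked $z$, let $J(z)$ be the arc of that mark. If $z$ is neutral, then $zg_c$ is marked and carries the mark of $c$.

The domain is $V=\bigoplus_{j\in I}R$. Here $I$ is the set of positive integers in the countable case, and $I=\{1,\dots,2m\}$ in the finite case. Write $z^{(j)}$ for the vector with $z$ in coordinate $j$ and zero elsewhere. Put
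$$D=\{z^{(j)}:z\text{ is marked},\ j\in I\},\qquad J(z^{(j)})=J(z).$$

**Definition 6** *The class $\mathcal C$ consists of the concepts*
$$h_{u,\theta}=\{x\in V: x-u\in D\text{ and }\theta\in J(x-u)\},\qquad u\in V,\ \theta\in C.$$

In the terms of Section 2, $x$ belongs to club $u$ if $x-u\in D$, and attends during $J(x-u)$. Both $V$ and $\mathcal C$ are countable in the countable case and finite in the finite case.

A *line* is a set $\{(zg_c)^{(j)}:c\in\rho\}$, where $z$ is neutral and $\rho$ is a row or column of a table. It is a subset of $D$, and it inherits its order and its arcs from $\rho$.

**Lemma 3** *(a) Two distinct points lie on at most one line.*

*(b) Let $u\ne0$ and $N(u)=\{x\in D:x-u\in D\}$. If $|N(u)|\ge2$, then $N(u)$ is a line, and subtracting $u$ maps it in order onto a line.*

**Proof:** (a) The ratio of $zg_c$ to $zg_{c'}$ is $g^{c-c'}$. By Lemma 2(a), and since $1\ne-1$ in $K$, this ratio determines $c$ and $c'$. The two points therefore determine $z$, $\rho$ and $j$.

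(b) Take distinct $x,x'\in N(u)$, and consider the identity
$$x+(x'-u)=x'+(x-u).$$
All four terms are in $D$, and $x$ equals neither term on the right. Comparing constant terms shows that the two sides use the same multiset of coordinates. If these were two different coordinates, $x$ would equal a term on the right. So all four terms use one coordinate $j$.

By Lemma 2(b), the points $x,\ x',\ x'-u,\ x-u$ are $(zg_{c_a})^{(j)}$ for $a=1,2,3,4$, with $z=g^e$ and the $c_a$ in order around a rectangle. Let $\lambda_a$ be the mark of $c_a$, and let $\lambda'_a$ be the mark of $zg_{c_a}$. Then $\partial e=\lambda'_a-\lambda_a$ for each $a$. If $\partial e\ne0$, it has exactly two nonzero coordinates, yet it is nonzero at each of the four distinct marks $\lambda_a$. Hence $z$ is neutral.

Let $\rho$ be the row or column containing $c_1,c_2$, and let $\rho'$ be the parallel one containing $c_4,c_3$. The difference $g_c-g_{c'}$ is the same for all corresponding cells $c\in\rho$ and $c'\in\rho'$. Subtracting $u$ therefore maps the line given by $(z,\rho,j)$ in order onto the line given by $(z,\rho',j)$. In particular, the first line is contained in $N(u)$.

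Finally, as in (a), the points $x$ and $x-u$ alone determine $c_1,c_4,z,j$. They also determine $\rho$, as the row or column through $c_1$ that misses $c_4$. The line is thus independent of $x'$, and so contains all of $N(u)$ •

**Lemma 4** *The VC dimension of $\mathcal C$ is at most 4.*

**Proof:** We first show that every $h_{u,\theta}$ changes value at most twice along any line. For $u=0$ this is Definition 5. It is also clear if the concept contains at most one point of the line. Otherwise the line is $N(u)$ by Lemma 3, and Definition 5 applies to its translate. Thus no four points of a line are shattered.

Suppose a set $B$ of five points is shattered. Some concept contains $B$, so after a translation we may assume $B\subseteq D$. There are 16 subsets of $B$ with at least three elements.

The concepts $h_{0,\theta}$ give at most 10 subsets of $B$, since five arcs cut a circle into at most 10 pieces. A subset of size at least three given by a concept with $u\ne0$ lies on a line. It therefore has exactly three elements, and two different such subsets share at most one element by Lemma 3(a). Three such triples would need at least six points, so there are at most two.

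At most 12 of the 16 subsets occur, which is a contradiction •

### 4.4 What a Symmetric Learner Can See

Translations of $V$ are symmetries of $\mathcal C$. So is every additive bijection $\pi$ for which $\pi(D)=D$ and, for some fixed $\gamma\in\Gamma$, $J(\pi x)=\gamma J(x)$ on $D$. Such a map sends $h_{u,\theta}$ to $h_{\pi u,\gamma\theta}$.

A permutation of the tags maps tables to tables, and so does an element of $\Gamma$ acting on the arcs. Either one permutes the variables, and hence gives an automorphism of $R$. This automorphism permutes the marked elements and changes their marks accordingly. We obtain four kinds of symmetry:

1. Exchange two coordinates.
2. Multiply one coordinate by a neutral element.
3. Apply a permutation of the tags in one coordinate.
4. Apply an element $\gamma\in\Gamma$ in all coordinates.

If $z$ and $z'$ are marked and $J(z)=J(z')$, then kinds 2 and 3 carry $z^{(j)}$ to $z'^{(j)}$ without affecting any other coordinate. First make the tags equal, and then multiply by the quotient, which is neutral.

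Fix marked elements $z_0,z_1$ with $J(z_0)=\emptyset$ and $J(z_1)=C$. They exist by Lemma 1. Put $w_j=z_0^{(j)}$ for odd $j$, and $w_j=z_1^{(j)}$ for even $j$. The target is $h^*=h_{0,0}$, and $\mu_m$ is uniform on $w_1,\dots,w_{2m}$. Thus $w_j$ is a positive example exactly when $j$ is even.

**Lemma 5** *Let $W\subseteq I$ be finite. Let $F:V\to[0,1]$ be invariant under every symmetry that fixes each $w_j$ with $j\in W$. Assume the following about the translates $F(\cdot-u)$, for $u\in V$.*

- *In the countable case, there is a class $\mathcal H$ of finite VC dimension such that each translate is the pointwise mean of a random member of $\mathcal H$.*
- *In the finite case, the translates are $\{0,1\}$-valued and form a class of VC dimension less than $t$.*

*Then $F$ has the same value at all $w_j$ with $j\notin W$.*

**Proof:** We may assume $W\ne I$. We first show that for marked $z$ and $j\notin W$, the value $F(z^{(j)})$ depends only on the $\Gamma$-orbit of $J(z)$.

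Let $j,j'\notin W$ and suppose $\gamma J(z)=J(z')$. Apply $\gamma$ in all coordinates. Each $w_i$ with $i\in W$ stays in coordinate $i$ and keeps its arc, which is $\emptyset$ or $C$. Symmetries of kinds 2 and 3 therefore restore all these points. Now exchange coordinates $j$ and $j'$, and adjust coordinate $j'$ in the same way. The resulting symmetry fixes each $w_i$ with $i\in W$ and sends $z^{(j)}$ to $z'^{(j')}$. This proves the claim.

Write $f(J)$ for the common value on the orbit of $J$. We must show that $f(\emptyset)=f(C)$.

Let $n=2^t$, where in the countable case $t$ is any positive integer. Put $f_\ell=f([0,\ell/n))$. Choose a binary $n\times n$ matrix $\beta$ whose columns show all $2^t$ patterns on the first $t$ rows. Let $A$ be the table of Lemma 1 for $\ell$ and $\beta$. Fix $j\notin W$ and set
$$x_i=(1+X_{A,i})^{(j)},\qquad u_k=(Y_{A,k})^{(j)}.$$
Then $x_i-u_k=(g_{(A,i,k)})^{(j)}$, so
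$$F(x_i-u_k)=f_\ell+(f_{\ell+1}-f_\ell)\,\beta_{ik}.\tag{1}$$

In the finite case, if $f_\ell\ne f_{\ell+1}$, then (1) shows that the translates shatter $x_0,\dots,x_{t-1}$. Hence $f_0=f_1=\dots=f_n$, as required.

In the countable case, let $\Delta=f_{\ell+1}-f_\ell$ and let $d$ be the VC dimension of $\mathcal H$. For each sign vector $\sigma\in\{\pm1\}^t$, choose the column $k(\sigma)$ that has $\beta_{ik}=1$, for $i<t$, exactly when $\sigma_i\Delta>0$. A mean is at most a maximum, so (1) and Theorem 1 give
$$\frac{t|\Delta|}{2}=\mathbb E\sum_{i<t}\sigma_iF(x_i-u_{k(\sigma)})\le\sqrt{2dt\ln(t+1)}.$$
All arcs other than $\emptyset$ and $C$ share one value $f_*$. For $\ell=0$ we have $\Delta=f_*-f(\emptyset)$, and for $\ell=n-1$ we have $\Delta=f(C)-f_*$. Neither depends on $t$. Letting $t$ grow shows that both are zero •

**Proof of Theorems 3 and 4:** The dimension bound is Lemma 4. Let $S$ be a sample of size $s$ from the support of $\mu_m$, and let $W$ index the points that occur in it. Put $F(x)=\Pr[x\in L(S)]$.

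Since $L$ is symmetric, $F$ is invariant under the symmetries that fix the points of $S$. Also $F(x-u)=\Pr[x\in L(S+u)]$, where $S+u$ is again a sample of size $s$. Lemma 5 therefore applies, and $F$ has a single value $q$ on the unseen points of the support.

At least $m-s$ of these points are positive, and at least $m-s$ are negative. The expected error is thus at least
$$\frac{(m-s)(1-q)+(m-s)q}{2m}=\frac12-\frac{s}{2m}\quad\bullet$$

### 4.5 Results on Defining Formulas

We can now answer the question of Eshel and Kaplan.

**Theorem 5** *There are a complete theory and a formula $\varphi$ of VC dimension at most 4 such that no defining formula for $\varphi$ is NIP. Moreover, no single formula both serves as a defining formula and has uniformly bounded VC dimension on all finite membership structures of VC dimension at most 4.*

**Proof:** Take the complete theory of the membership structure in the countable case, with $\varphi(x;h)$ the formula $x\in h$. Suppose $\psi(x;z_1,\dots,z_k)$ is an NIP defining formula. Let $m=k+1$ and $B=\{w_1,\dots,w_{2m}\}$. Choose $\bar a\in B^k$ such that $F=\psi(\cdot\,;\bar a)$ agrees with $h^*$ on $B$.

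Symmetries induce automorphisms. Hence $F$ is invariant under the symmetries that fix $\bar a$, and its translates are instances of $\psi$. By Lemma 5, $F$ is constant on the points of $B$ outside $\bar a$. These include a positive and a negative example, which is a contradiction.

For the second statement, suppose the VC dimension of $\psi$ is always less than $t$. The same argument applies in the finite case with parameters $t$ and $m=k+1$ •

The proof uses only invariance under automorphisms. It therefore applies equally to defining formulas in second-order, fixed-point or infinitary logic.

### 4.6 Results on First-Order Languages

In Theorem 5 the parameters come from the sample. We now allow arbitrary individuals as parameters, and show that first-order languages can still fail.

Let $T_E$ consist of the two sentences
$$\forall x,y\,[E(x,y)\lor E(y,x)],\qquad \forall x,y\,[E(x,y)\land Q(x)\Rightarrow Q(y)].$$
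Read $E(x,y)$ as "$y$ qualifies if $x$ does." The theory says that any two individuals are comparable in this sense. It does not say that the recorded comparisons are transitive.

**Theorem 6** *For every $M$, the space $F_{T_E}(M)$ has VC dimension at most 1. There are a countably infinite $M$, a target in $F_{T_E}(M)$, and finitely supported distributions $\nu_1,\nu_2,\dots$ with the following property. If a first-order language with $k$ parameters has finite VC dimension on $M$, then each of its members has error at least $\frac12-\frac{k}{2m}$ under $\nu_m$.*

The background will be an approximate ordering in which no formula of finite VC dimension can draw a boundary.

**Definition 7** *A* **thin space** *is a set with a rational-valued function $\delta$ on ordered pairs, possibly negative, such that*

*(i) $\delta(x,x)=0$;*

*(ii) $\delta(x,z)<\delta(x,y)+\delta(y,z)$ whenever $y\notin\{x,z\}$;*

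*(iii) $\delta(x,y)+\delta(y,x)<2$.*

**Lemma 6** *There is a countable thin space $N$ in which every finite thin space embeds, and in which every $\delta$-preserving bijection between finite subsets extends to an automorphism.*

**Proof:** See Appendix 7.2.

Define $E(x,y)$ on $N$ to mean $\delta(x,y)<1$. By (iii), the first sentence of $T_E$ holds.

**Lemma 7** *If $\psi(x;\bar y)$ has finite VC dimension on $(N,E)$, then every instance $\psi(\cdot\,;\bar b)$ is constant outside the entries of $\bar b$.*

**Proof:** Let $B$ be the set of entries of $\bar b$. The *profile* of $x\notin B$ is the vector of values $\delta(x,b),\delta(b,x)$ for $b\in B$. By Lemma 6, the truth of $\psi(x;\bar b)$ depends only on the profile. Moreover, every rational vector satisfying the strict linear inequalities of Definition 7 on $B\cup\{x\}$ is a profile.

Suppose two profiles give different truth values. Choose a rational $\eta\in(0,1)$ such that all inequalities (ii) and (iii) on $B\cup\{x\}$ have slack at least $\eta$ at both profiles. They then have this slack along the segment between them. Put $\epsilon=\eta/5$. Subdividing the segment gives profiles $p_0,p_1$ that differ by at most $\epsilon$ in every coordinate, with $\psi$ false at $p_0$ and true at $p_1$.

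Fix $t$. Take points $x_1,\dots,x_t$, and a separate copy $B_S=\{b_S:b\in B\}$ of $B$ for every $S\subseteq\{1,\dots,t\}$. Call two distinct points *twins* if both are among the $x_i$, or both are copies of the same $b$. Define $\delta$ as follows.

- Between twins it is $2\epsilon$ in both directions.
- For $b\ne c$, put $\delta(b_S,c_{S'})=\delta(b,c)$.
- The profile of $x_i$ over $B_S$ is $p_1$ if $i\in S$, and $p_0$ otherwise.

We check (ii). If the middle point is a twin of neither endpoint, compare with the corresponding inequality on $B\cup\{x\}$ at $p_0$. The slack falls by at most $4\epsilon<\eta$. If the middle point is a twin of exactly one endpoint, that step costs $2\epsilon$, while the other two distances differ by at most $\epsilon$. If it is a twin of both, the left side is at most $2\epsilon$ and the right side is $4\epsilon$. For (iii), twins have sum $4\epsilon<2$, and other pairs lose at most $2\epsilon$ of their slack.

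The configuration is therefore a thin space, and embeds in $N$. There $\psi(x_i;\bar b_S)$ holds exactly when $i\in S$. Since $t$ was arbitrary, $\psi$ has infinite VC dimension •

**Proof of Theorem 6:** On any two individuals, $T_E$ forbids one of the patterns $(1,0)$ and $(0,1)$. This gives the dimension bound.

Fix $c\in N$. For each rational $q$, some $y$ has $\delta(c,y)=q$ and $\delta(y,c)=1-q$. Hence infinitely many $y$ satisfy $E(c,y)$. An $E$-path of length at most $r$ from $c$ to $y$ implies $\delta(c,y)\le r$. So for each $r$, infinitely many points cannot be reached in $r$ steps.

By compactness and the Löwenheim–Skolem theorem, $(N,E)$ has a countable elementary extension $M$ in which infinitely many points cannot be reached from $c$ at all. Let the target be the set of points reachable from $c$. It satisfies $T_E$, and both it and its complement are infinite. Let $\nu_m$ be uniform on $m$ points from each.

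If $\psi$ has finite VC dimension on $M$, it does so on $N$. The conclusion of Lemma 7 for $\psi$ is a first-order sentence, so it also holds in $M$. Every instance of $\psi$ is thus constant outside at most $k$ points. It misclassifies at least $m-k$ points of the support of $\nu_m$ •

### 4.7 A Summary of the Results

Table 1 compares the VC dimension of the knowledge with the VC dimension that the hypotheses may need in the worst case.

| Restriction | Domain | Knowledge | Hypotheses |
|---|---|---|---|
| None | Countable | $d$ | At most $d$ |
| Symmetric, randomized | Finite | $d$ | At most $d$ |
| Symmetric, deterministic | Finite | At most 4 | Unbounded (Theorem 4) |
| Symmetric, randomized | Countable | At most 4 | Infinite (Theorem 3) |
| First-order language | Countable | At most 1 | Infinite (Theorem 6) |

*Table 1: The dimension needed to implement prior knowledge. The first two rows are standard.*

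## 5 Discussion

### 5.1 Syntactic and Semantic Bias

Our results support the decision of Mahadevan and Tadepalli to measure the space consistent with the knowledge. That space gives the correct sample complexity in all our examples. What fails is the further step of treating it as the learner's own hypothesis space.

For the class of Theorem 3, a successful symmetric learner must sometimes return hypotheses outside $\mathcal C$, and no enlargement of finite VC dimension contains them all. The success of the learner in Section 3.3 is explained by the few examples on which each hypothesis depends. It cannot be explained by distribution-free uniform convergence over its hypotheses. In particular, *proper* compression schemes, which reconstruct members of the class and are studied in [Chernikov, 2026], cannot in general be made symmetric.

### 5.2 Related Work

Beth's theorem says that a theory which always determines its target uniquely also defines it explicitly [Beth, 1953]. This is the case of VC dimension zero, so the dimension in Theorem 6 is the smallest possible. Zambella proved that a set is externally definable if its elementarily equivalent copies in a saturated model have finite VC dimension [Zambella, 2015]. The example of Theorem 6 shows that the formula in such a definition cannot be required to be NIP. Theorem 2 was strengthened to uniform honest definitions in [Bays *et al.*, 2021], and Theorem 5 applies to those definitions too.

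Hypothesis spaces of finite dimension are known to be inadequate for *partial* concepts [Alon *et al.*, 2021; Bourneuf *et al.*, 2026]. Proper learning can also fail when there are infinitely many labels [Daniely and Shalev-Shwartz, 2014]. Our concepts are total and binary, so a suitable space exists. The obstruction is that a learner cannot use one without making a choice that the knowledge and the examples leave open.

Several ingredients of the proofs are classical. The dense circle is a standard example of a structure with no invariant probability measure. Controlling the overlaps of translates through additive relations is the idea behind Sidon sets. Lemma 6 is a variant of the construction of the rational Urysohn space.

### 5.3 Limitations and Open Problems

We do not know whether the constant 4 is optimal. The finite examples are very large, and we give no bound on their size. On a domain of $v$ individuals, the learner of Section 3.3 has at most $v^k+2$ hypotheses, so the dimension in Theorem 4 can grow at most as $O(\log v)$. Its true growth rate is open.

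Theorems 5 and 6 also leave a case between them. The first allows any logic but takes parameters from the sample. The second allows any parameters but only first-order logic. We do not know whether a separation holds when both freedoms are granted.

## 6 Conclusions

Knowledge can make a concept learnable from few examples without giving a symmetric learner, or a first-order language, any useful hypothesis space of finite VC dimension. On countable domains this happens at dimension at most 4 for symmetric learners, and at dimension one for first-order languages. For deterministic symmetric learners the gap is unbounded on finite domains as well. The same construction shows that an NIP formula need not have an NIP defining formula. In these precise senses, semantic bias is strictly more expressive than syntactic bias.

## 7 Appendix

### 7.1 Additive Relations

**Proof of Lemma 2:** We treat integer exponents first, then complex exponents, and then exponents in $\mathbb F_p$.

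*Integer exponents.* Part (a) follows from unique factorization. For (b), write the relation as
$$M_1-M_2+M_3-M_4=0,\qquad M_a=g^{e_a}.$$
Terms of opposite sign are distinct, by the hypothesis and the relation. Terms of the same sign cannot cancel, since their constant terms are 1. Hence no nonempty proper subsum vanishes.

Multiplying by a common product, we may assume that the $M_a$ are polynomials with no common factor. Take $1+X_{A,i}$ as a new variable in place of $X_{A,i}$. Each $g_c$ is now a difference of two variables. View it as an edge of a simple bipartite graph on the variables. A set of these forms is linearly dependent exactly when its edges contain a cycle. So any three distinct forms are independent, and four distinct forms are dependent only when they make a rectangle.

The $M_a$ are homogeneous. Since no proper subsum vanishes, they have a common degree $b$, and $b\ge1$.

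We claim that they are pairwise coprime. Suppose $g_c$ divides two of them. It cannot divide three, since it would then divide all four. On the hyperplane $g_c=0$, the remaining two terms cancel. The forms other than $g_c$ stay nonzero and pairwise nonproportional on this hyperplane. By unique factorization, the two remaining terms are the same product with opposite signs. This was excluded above.

Next take factors $g_{c_1},g_{c_2},g_{c_3}$ of $M_1,M_2,M_3$ respectively. On the subspace $g_{c_1}=g_{c_2}=0$, no other form vanishes identically, and $M_3$ and $M_4$ are proportional. So $g_{c_3}$ is proportional there to a factor $g_{c_4}$ of $M_4$. These four distinct forms are dependent, and make a rectangle. The same reasoning shows that factors of any three different $M_a$ lie on a rectangle.

Fix one rectangle $\{c_1,c_2,c_3,c_4\}$ with $g_{c_a}$ dividing $M_a$, and let $g_c$ be any factor of $M_1$. Two of $c_2,c_3,c_4$ are opposite corners. They lie on a rectangle with $c$, and two opposite corners determine their rectangle. By coprimality, $c=c_1$. The same holds for the other terms, so $M_a=g_{c_a}^b$ for every $a$.

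If $b\ge2$, then $M_1$ contains a monomial involving both variables of $c_1$, and no other term contains it. Hence $b=1$. Finally, $c_1$ and $c_3$ are opposite corners, since a variable shared by them could not cancel. This proves (b).

*Complex exponents.* In the finite case there are finitely many cells. For a complex vector $e$, define $g^e$ by the binomial series, which converges near the origin. For $c=(A,i,k)$, the coefficient of $X_{A,i}Y_{A,k}$ in $\log g^e$ is $e_c$. This proves (a). As before, no nonempty proper subsum of a relation in (b) vanishes.

Continue the relation analytically in the complement of the distinct hyperplanes $g_c=0$. A loop that winds once around $g_c=0$, and around none of the others, multiplies $g^e$ by $\exp(2\pi\sqrt{-1}\,e_c)$. Products of these loops thus act on each term through a character that determines its exponent modulo integer vectors. Distinct characters are linearly independent, so the terms with each character sum to zero separately.

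All four exponents therefore differ by integer vectors. Dividing by $g^{e_1}$ reduces (b) to the integer case.

*Exponents in $\mathbb F_p$.* The coefficients of the series $g^{e_1}-g^{e_2}+g^{e_3}-g^{e_4}$ are rational polynomials in the finitely many coordinates of the exponents. By Hilbert's basis theorem, there is an $r\ge2$ such that, if the coefficients of all monomials of degree less than $r$ vanish, then all coefficients vanish. Statements (a) and (b) thus remain true over $\mathbb C$ for series truncated at degree $r$. For (a), take $e_3=e_4$.

After clearing denominators, these two statements are universal sentences in the language of fields. The conclusion of (b) is a finite disjunction, over rectangles, of the equations
$$e_1-c_1=e_2-c_2=e_3-c_3=e_4-c_4.$$
A universal sentence true in $\mathbb C$ is true in every field of characteristic zero. By compactness, it is true in every field of sufficiently large characteristic. Choose such an odd prime $p>r$ •

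### 7.2 Thin Spaces

**Proof of Lemma 6:** We use Fraïssé's theorem [Hodges, 1993]. It applies to a class of finite relational structures that has countably many isomorphism types, is closed under substructures, and has amalgamation, including over the empty structure. It gives a countable structure whose finite substructures are exactly the members of the class, and in which every isomorphism between finite substructures extends to an automorphism.

Only amalgamation needs checking. By adding points one at a time, it suffices to combine finite thin spaces $B\cup\{a\}$ and $B\cup\{b\}$ that agree on $B$. We must choose $u=\delta(a,b)$ and $v=\delta(b,a)$. If $B$ is empty, take $u=v=\frac12$. Otherwise put
$$L_1=\max_{z\in B}\max\{\delta(a,z)-\delta(b,z),\ \delta(z,b)-\delta(z,a)\},\qquad U_1=\min_{w\in B}\big(\delta(a,w)+\delta(w,b)\big).$$
Define $L_2,U_2$ by exchanging $a$ and $b$. Definition 7 requires exactly that
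$$L_1<u<U_1,\qquad L_2<v<U_2,\qquad 0<u+v<2.$$

For $z,w\in B$ we have
$$\delta(a,z)\le\delta(a,w)+\delta(w,z)<\delta(a,w)+\delta(w,b)+\delta(b,z),$$
$$\delta(z,b)\le\delta(z,w)+\delta(w,b)<\delta(z,a)+\delta(a,w)+\delta(w,b).$$
Thus $L_1<U_1$, and likewise $L_2<U_2$. Also $U_1+U_2>0$, since
$$\delta(a,z)+\delta(z,b)+\delta(b,w)+\delta(w,a)>\delta(a,z)+\delta(z,w)+\delta(w,a)\ge\delta(a,w)+\delta(w,a)>0.$$

Finally, $L_1+L_2$ is one of the four expressions on the left below, for some $z,w\in B$. The triangle inequality within the two given spaces yields
$$\begin{aligned}
\delta(a,z)-\delta(b,z)+\delta(b,w)-\delta(a,w)&\le\delta(w,z)+\delta(z,w),\\
\delta(z,b)-\delta(z,a)+\delta(w,a)-\delta(w,b)&\le\delta(z,w)+\delta(w,z),\\
\delta(a,z)-\delta(b,z)+\delta(w,a)-\delta(w,b)&\le\delta(a,z)+\delta(w,a)-\delta(w,z)\le\delta(a,w)+\delta(w,a),\\
\delta(z,b)-\delta(z,a)+\delta(b,w)-\delta(a,w)&\le\delta(z,b)+\delta(b,w)-\delta(z,w)\le\delta(z,b)+\delta(b,z).
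\end{aligned}$$
Hence $L_1+L_2<2$. The nonempty interval $(L_1+L_2,\,U_1+U_2)$ therefore meets $(0,2)$, and suitable rationals $u,v$ exist •

## References

[Alon *et al.*, 2021] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

[Bays *et al.*, 2021] M. Bays, I. Kaplan, and P. Simon. Density of compressible types and some consequences. arXiv:2107.05197, 2021.

[Beth, 1953] E. W. Beth. On Padoa's method in the theory of definition. *Indagationes Mathematicae*, 15:330–339, 1953.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[Bourneuf *et al.*, 2026] R. Bourneuf, A. Kiladjian, and S. Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.

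[Chernikov, 2026] A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Proceedings of the 27th Conference on Learning Theory*, pages 287–316, 2014.

[Eshel and Kaplan, 2021] S. Eshel and I. Kaplan. On uniform definability of types over finite sets for NIP formulas. *Journal of Mathematical Logic*, 21(3), 2021. arXiv:1904.10336.

[Hodges, 1993] W. Hodges. *Model Theory*. Cambridge University Press, 1993.

[Mahadevan and Tadepalli, 1994] S. Mahadevan and P. Tadepalli. Quantifying prior determination knowledge using the PAC learning model. *Machine Learning*, 17:69–105, 1994.

[Moran and Yehudayoff, 2016] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

[Russell and Grosof, 1989] S. Russell and B. Grosof. A sketch of autonomous learning using declarative bias. In P. Brazdil and K. Konolige, editors, *Machine Learning, Meta-Reasoning, and Logics*. Kluwer Academic, 1989.

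[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[Zambella, 2015] D. Zambella. Elementary classes of finite VC-dimension. *Archive for Mathematical Logic*, 54, 2015. arXiv:1412.5781.
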